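Claude

*Autonomous unpublished manuscript*

Research Article

# Vector Variational Inequalities with Mappings Monotone in the Weak Order: Two Criteria versus Three

A vector variational inequality is posed in the weak order of a cone, while the monotonicity used to solve it is normally stated in the full order. We study mappings that are monotone only in the weak order: on each pair of points some criterion is monotone, and that criterion may depend on the pair. For a fixed closed convex pointed cone with nonempty interior, solvability depends on the dimension of the ordered space. In dimension at most two, every uniformly continuous mapping of this kind on a weakly compact convex subset of a Banach space has $\varepsilon$-solutions for all $\varepsilon>0$. Exact solutions may fail to exist. They do exist in Hilbert spaces when the mapping is strongly monotone in the weak order and has a uniformly continuous derivative. In every dimension greater than two, both existence statements are false.

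## 1. Introduction

Giannessi [1] formulated vector variational inequalities in 1980, and Chen and Yang [2] developed their existence theory in Banach spaces. That theory follows the scalar theorem of Browder, Hartman and Stampacchia for monotone mappings [3]. It has been extended to vector versions of pseudomonotonicity and quasimonotonicity [4, 5], and the solution sets of monotone problems have also been studied; see, for example, [6].

Another line of work weakens monotonicity by adding a compact variable or a relaxation term. Chen [7] treated semimonotone mappings, Fang and Huang [8] introduced a scalar relaxation term, and Zheng [9] considered the semimonotone vector problem. Khan [10] allowed a vector-valued relaxation term $\alpha(x,y)$, subject to convexity and weak semicontinuity conditions.

Khan's definition raises a basic question. A scalar relaxation term that is never negative is harmless, since the mapping is then monotone. Is a vector relaxation term harmless if it is never negative in the weak order in which the inequality itself is posed? For criteria $T_1,\dots,T_m$, this hypothesis reads
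$$\max_{1\le i\le m}\langle T_ix-T_iy,x-y\rangle\ge0\qquad\text{for all }x,y. \tag{1}$$
The usual hypothesis has a minimum in place of the maximum. Under (1), no fixed combination of the criteria need be monotone, or even pseudomonotone in the sense of Brézis [11]. We know of no earlier existence theorem under (1) in infinite dimensions. The closest condition we know is that of a contractive family in metric fixed point theory [12].

In this paper we show that the answer depends on the number of criteria. For two uniformly continuous criteria on a weakly compact convex set, (1) gives approximate solutions (Theorem 11). In Hilbert spaces, its strong form gives exact solutions if the derivatives are uniformly continuous (Theorem 12). Without the strong form there may be no exact solution (Example 13). With three or more criteria, even approximate solvability fails, for a smooth mapping that satisfies the strong form (Theorem 14).

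The existence proofs use Browder's continuation theorem [13], a step borrowed from the extragradient method [14], and a version of the mountain-climbing problem [15] that we prove for separately continuous colorings of arbitrary continua. The counterexamples use a smooth form of the fixed-point-free mappings of Klee [16] and of Lin and Sternfeld [17].

## 2. Preliminaries

Let $X$ and $Y\ne\{0\}$ be real Banach spaces. Unless stated otherwise, $K\subset X$ is nonempty, convex and weakly compact, and continuity of mappings between Banach spaces refers to the norms. Let $P\subset Y$ be a closed convex pointed cone with nonempty interior. Fix $e\in\operatorname{int}P$ and put
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }P,\ \lambda(e)=1\}.$$
This set is convex and weak\* compact. A vector $y$ lies outside $-\operatorname{int}P$ exactly when $\lambda(y)\ge0$ for some $\lambda\in\Lambda$.

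For $T:K\to L(X,Y)$, write $T_\lambda x=\lambda\circ Tx\in X^*$. If $\dim Y\le2$, then $\Lambda$ is a segment, possibly a point. We then denote the mappings at its ends by $T_0,T_1$ and put $T_t=(1-t)T_0+tT_1$ for $t\in[0,1]$.

**Definition 1** (see [2]). The mapping $T$ is *$P$-monotone* if $\langle Tx-Ty,x-y\rangle\in P$ for all $x,y\in K$.

**Definition 2.** The mapping $T$ is *monotone in the weak order* if
$$\langle Tx-Ty,x-y\rangle-\sigma\|x-y\|^2e\notin-\operatorname{int}P,\qquad\forall x,y\in K, \tag{2}$$
holds with $\sigma=0$. It is *strongly monotone in the weak order* if (2) holds with some $\sigma>0$.

**Remark 3.** (i) Condition (2) says that $\max_{\lambda\in\Lambda}\langle T_\lambda x-T_\lambda y,x-y\rangle\ge\sigma\|x-y\|^2$. For $P=\mathbb R^m_+$ and $\sigma=0$, this is (1). For $Y=\mathbb R$, it is ordinary monotonicity or strong monotonicity.

(ii) For a constant cone and $\eta(y,x)=y-x$, generalized relaxed monotonicity [10] requires $\langle Ty-Tx,y-x\rangle-\alpha(x,y)\in P$, with $\alpha(x,x+t(y-x))=o(t)$. If $\alpha$ takes no value in $-\operatorname{int}P$, then $T$ is monotone in the weak order. Every continuous mapping monotone in the weak order arises in this way: take $\alpha(x,y)=\langle Ty-Tx,y-x\rangle$ on $K\times K$.

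We write $E=\ell^2$, with standard basis $(e_n)$ and closed unit ball $B$.

**Example 4.** Let $K=[0,1]\times B$ and $Je_n=(-1)^ne_n$, and put
$$T_t(s,u)=\big(9s,\ u+4(s-t)Ju\big).$$
On a pair $(s,u),(s',u')$, the choice $t=s$ gives (2) with $\sigma=1/2$. For any fixed $t$, choose $s$ with $|s-t|\ge1/2$. Then $(s,e_n)\rightharpoonup(s,0)$, and $\langle T_t(s,e_n),(0,e_n)\rangle\le-1$ for all $n$ of one parity. Thus no $T_t$ is pseudomonotone in the sense of Brézis.

A *continuum* is a nonempty compact connected Hausdorff space. We shall use three known results.

**Lemma 5** (see [18]). *Let $A_0,A_1$ be disjoint closed subsets of a compact Hausdorff space $C$. If no continuum in $C$ meets both, then $C$ is the disjoint union of closed sets $C_0\supset A_0$ and $C_1\supset A_1$.*

**Lemma 6** (see [13]). *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $g:[0,1]\times C\to C$ be continuous. Then $\{(t,x):g(t,x)=x\}$ contains a continuum meeting both $t=0$ and $t=1$.*

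**Lemma 7** (see [19]). *The joint range of two quadratic forms on a real vector space is a convex cone in $\mathbb R^2$.*

The next lemma is the source of the positive results. It uses the linear order of the weights, which is available only for two criteria.

**Lemma 8.** *Let $Z$ be a compact Hausdorff space, let $\tau:Z\to\mathbb R$ be continuous, and let $\delta>0$. Suppose that*
$$c:\{(p,q)\in Z\times Z:|\tau p-\tau q|\le\delta\}\to\{-1,1\}$$
*is symmetric and continuous in each variable separately. Let $V,W\subset Z$ be continua with $\tau(V)=[a,b]$, $\tau(W)=[a,b']$ and $|b-b'|\le\delta$. If $p,p'\in V$ and $q,q'\in W$ satisfy $\tau p=\tau q=a$, $\tau p'=b$ and $\tau q'=b'$, then $c(p,q)=c(p',q')$.*

*Proof.* First, for each $m\in[a,b]$, the point $p$ lies in a subcontinuum of $V$ with range $[a,m]$. This is clear for $m=a$. If it failed for some $m>a$, Lemma 5, applied in $V\cap\{\tau\le m\}$, would give an open and closed subset of $V$ containing $p$ and missing the level $m$. Likewise, $p'$ lies in a subcontinuum with range $[m,b]$.

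We use induction on $\lfloor(b+b'-2a)/\delta\rfloor$. By symmetry, assume $b\le b'$. If $b'-a\le\delta$, then $c$ is defined on $V\times W$, and connectedness gives $c(p,q)=c(p,q')=c(p',q')$.

Otherwise put $m=b'-\delta\in(a,b]$. For $w\in W$, define
$$\phi(w)=c(p,w)\quad\text{if }\tau w=a,\qquad \phi(w)=c(p',w)\quad\text{if }\tau w\ge m.$$
The sets $A^\pm=\{\phi=\pm1\}$ are closed. Suppose $\phi(q)\ne\phi(q')$. Then some continuum $W'\subset W\cap\{\tau\le m\}$ meets both sets. Indeed, otherwise Lemma 5 splits $W\cap\{\tau\le m\}$ into closed sets $C^\pm$, and the sets $C^\pm\cup A^\pm$ disconnect $W$.

Choose $w_1,w_2\in W'$ with $\phi(w_1)\ne\phi(w_2)$, and write $\tau(W')=[a_1,b_1]$. Up to exchanging $w_1$ and $w_2$, there are three cases.

(a) If $\tau w_1=a$ and $\tau w_2=m$, the induction hypothesis for $V,W'$ gives $c(p,w_1)=c(p',w_2)$.

(b) If $\tau w_1=\tau w_2=a$, take a subcontinuum $V'\ni p$ of $V$ with range $[a,b_1]$. By induction, $c(p,w_1)$ and $c(p,w_2)$ both equal the value of $c$ at a fixed pair of highest points of $V',W'$.

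(c) If $\tau w_1=\tau w_2=m$, take $V'\ni p'$ with range $[a_1,b]$. By induction, $c(p',w_1)$ and $c(p',w_2)$ both equal the value of $c$ at a fixed pair of lowest points of $V',W'$.

The induction hypothesis applies in each case because the total length of the ranges has decreased by at least $\delta$. Each case gives $\phi(w_1)=\phi(w_2)$, a contradiction. $\square$

We now construct the continuum to which Lemma 8 will be applied. Let $T_0,T_1:K\to X^*$ be bounded and continuous. For $u\in K$, put
$$\hat u=\big(u,\ T_0u,\ T_1u,\ \langle T_0u,u\rangle,\ \langle T_1u,u\rangle,\ \|u\|^2\big).$$
Let $\Gamma$ be the closure of these points, using the weak topology on $K$ and the weak\* topology on $X^*$. It is compact. Write its points as $\gamma=(x,\xi_0,\xi_1,r_0,r_1,n)$, and define $\xi_t,r_t$ by linear interpolation. Put
$$b_t(\gamma,\gamma')=r_t-\langle\xi_t,x'\rangle+r_t'-\langle\xi_t',x\rangle .$$
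This function is symmetric, affine in $t$, and continuous in each of $\gamma,\gamma'$ separately. Moreover,
$$b_t(\hat u,\hat v)=\langle T_tu-T_tv,u-v\rangle.$$
A non-strict inequality between separately continuous functions passes from the pairs $(\hat u,\hat v)$ to pairs of their limits, by taking one limit after the other.

Fix $M>0$ with $|\langle T_1u-T_0u,u-v\rangle|\le M$ for all $u,v\in K$.

**Lemma 9.** *Let $\beta\ge0$, and let $\Phi:[0,1]\times K\to K$ be continuous with*
$$\langle T_t\Phi(t,x),\Phi(t,x)-x\rangle\le-\beta,\qquad\forall(t,x). \tag{3}$$
*Then there is a continuum $Z\subset[0,1]\times\Gamma$, projecting onto $[0,1]$, such that for $(t,\gamma),(t',\gamma')\in Z$ and $v\in K$,*
$$r_t-\langle\xi_t,v\rangle\le-\beta,\qquad b_t(\gamma,\gamma')\le-2\beta+M|t-t'|. \tag{4}$$

*Proof.* For a nonempty finite set $F\subset K$, let $Q_F$ be the compact set of $(t,\gamma)$ satisfying the first inequality in (4) for all $v\in F$. Consider the pairs $(t,x)\in[0,1]\times\operatorname{conv}F$ with
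$$\langle T_t\Phi(t,x),x-v\rangle\le0,\qquad\forall v\in\operatorname{conv}F.$$
Give $\operatorname{span}F$ a Euclidean structure, and let $\Pi$ be the projection onto $\operatorname{conv}F$. These pairs are then the fixed points of $(t,x)\mapsto\Pi\big(x-T_t\Phi(t,x)|_{\operatorname{span}F}\big)$. By Lemma 6, they contain a continuum joining $t=0$ to $t=1$. By (3), its image under $(t,x)\mapsto(t,\widehat{\Phi(t,x)})$ lies in $Q_F$.

Suppose that $Q=\bigcap_FQ_F$ contains no continuum joining $t=0$ to $t=1$. By Lemma 5, $Q$ is covered by two disjoint open sets, one missing $t=0$ and the other missing $t=1$. By compactness they cover some $Q_F$, which is impossible.

This gives $Z$ and the first inequality. For the second, add the first inequality at $(t,\gamma)$, with $v=x'$, to the same inequality at $(t',\gamma')$, with $v=x$. Replacing $t'$ by $t$ costs at most $M|t-t'|$. $\square$

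For the counterexamples, call a mapping between Banach spaces *regular* if it is $C^2$ and its first two derivatives are bounded on bounded sets. Choose $\varphi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, with $\sum_{n\in\mathbb Z}\varphi(t-n)^2=1$. The curve
$$d(t)=\sum_{n\ge1}\varphi(t-n)e_n$$
lies in $B$ and has bounded derivatives of all orders. It vanishes for $t\le0$ and has norm one for $t\ge1$. Also $d(t)\perp d(t')$ when $|t-t'|\ge2$. Hence
$$\|d(t)-d(t')\|\ge1\qquad\text{if }t\ge-2,\quad t'\ge t+2\pi. \tag{5}$$

The Lipschitz form of the next lemma is known [17]. We need bounded second derivatives, and obtain them by following Klee's construction [16].

**Lemma 10.** *There are $c_0>0$ and a regular mapping $\rho:E\to B$, vanishing outside $B$, such that $\|w-\rho(w)\|\ge c_0$ for all $w\in E$.*

*Proof.* We work in $\mathbb C\times E$, which is isometric to $E$. By (5),
$$w=(ae^{it}-1,\ d(t)+v),\qquad t>-1,\quad|a-1|<\tfrac14,\quad\|v\|<\tfrac14,$$
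defines coordinates $(t,a,v)$ on an open set. Their derivatives are uniformly bounded. Put
$$z(t)=(e^{it}-1,d(t)),\qquad q=\min(t,0)^4+(a-1)^2+\|v\|^2 .$$

Take smooth functions $\chi_1,\chi_2$ of $q$ with values in $[0,1]$. Let $\chi_1=1$ for $q\le1/200$ and $\chi_1=0$ for $q\ge1/100$. Let $\chi_2=1$ for $q\le1/100$ and $\chi_2=0$ for $q\ge1/50$. Take a smooth $\psi$ with $0\le\psi(t)\le\max(t-2,0)$ and $\psi(t)=t-3$ for $t\ge4$. Define
$$\rho(w)=\chi_2\,z(t^*),\qquad t^*=\chi_1\cdot(t+1)+(1-\chi_1)\psi(t)\ge0,$$
and put $\rho=0$ outside the coordinate domain. The set $\{q\le1/50\}$ is closed and $t-\psi(t)$ is bounded, so $\rho$ is regular.

Choose $c_0\in(0,3/4)$ so small that any point within $c_0$ of some $z(t')$, $t'\ge0$, has coordinates with $q\le1/200$ and $|t-t'|<1$.

If $q\le1/100$, then $\rho(w)=z(t^*)$. The inequality $\|w-\rho(w)\|<c_0$ would give both $|t-t^*|<1$ and $t^*=t+1$, which is impossible.

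At any other point, $\|w\|=\|w-z(0)\|\ge c_0$, which suffices if $\rho(w)=0$. If $\rho(w)\ne0$, then $t>2$ and $t^*\le t-2$. Pairing $w-\rho(w)$ with $(0,d(t))$ gives $\|w-\rho(w)\|\ge3/4$.

Finally, replace $\rho(w)$ by $\rho(3w)/3$ and $c_0$ by $c_0/3$. $\square$

## 3. Main Results

For $\varepsilon\ge0$, consider the problem of finding $x\in K$ such that
$$\langle Tx,v-x\rangle+\varepsilon e\notin-\operatorname{int}P,\qquad\forall v\in K. \tag{6}$$
Such a point is an *$\varepsilon$-solution*, and a *solution* if $\varepsilon=0$. For $\varepsilon=0$, this is the problem of [2], and for $Y=\mathbb R$ it reduces to that of [3].

The left sides of (6) form a convex set. By separation, (6) holds exactly when there is $\lambda\in\Lambda$ with
$$\langle T_\lambda x,x-v\rangle\le\varepsilon,\qquad\forall v\in K. \tag{7}$$

**Theorem 11.** *Let $\dim Y\le2$, and let $K$ be a nonempty weakly compact convex subset of a Banach space $X$. If $T:K\to L(X,Y)$ is uniformly continuous and monotone in the weak order, then there is an $\varepsilon$-solution for every $\varepsilon>0$.*

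*Proof.* A uniformly continuous mapping on a bounded convex set is bounded. Suppose there is no $\varepsilon$-solution. By (7), the open sets
$$\{(t,x):\langle T_tx,v-x\rangle<-\varepsilon\},\qquad v\in K,$$
cover $[0,1]\times K$. A partition of unity gives a continuous $V:[0,1]\times K\to K$ with $\langle T_tx,V(t,x)-x\rangle<-\varepsilon$.

Put $\Phi(t,x)=x+\theta(V(t,x)-x)$. By uniform continuity, we can fix $\theta\in(0,1]$ so that
$$\|T_t\Phi(t,x)-T_tx\|\operatorname{diam}K\le\varepsilon/2$$
for all $(t,x)$. Then (3) holds with $\beta=\theta\varepsilon/2$.

Take $Z$ from Lemma 9 and put $\delta=\beta/M$. Let $p=(t,\gamma)$ and $q=(t',\gamma')$ belong to $Z$, with $|t-t'|\le\delta$. By (4) and (2),
$$b_t(\gamma,\gamma')<0\le\max\{b_0(\gamma,\gamma'),b_1(\gamma,\gamma')\}. \tag{8}$$
Hence $b_0\ne b_1$ at this pair. The function $c(p,q)=\operatorname{sign}(b_1-b_0)$ is therefore symmetric and separately continuous. By (8), it equals $1$ when $t=t'=0$ and $-1$ when $t=t'=1$. This contradicts Lemma 8 with $V=W=Z$ and $\tau(t,\gamma)=t$. $\square$

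**Theorem 12.** *Let $\dim Y\le2$, and let $K$ be a nonempty bounded closed convex subset of a Hilbert space $X$. Suppose that:*

(i) *$T$ is strongly monotone in the weak order on $K$;*

(ii) *$T$ is $C^1$ near $K$, and its derivative is uniformly continuous on $K$.*

*Then the vector variational inequality has a solution.*

*Proof.* Suppose there is none. In particular, $K$ is not a point. Let $\sigma$ be as in (2), and let $L>0$ bound $\|DT_0\|$ and $\|DT_1\|$ on $K$. Choose $R>0$ such that
$$\|DT_t(u)-DT_t(v)\|\le\sigma/4\qquad\text{for }u,v\in K,\quad\|u-v\|\le R,\quad t\in[0,1]. \tag{9}$$

*Step 1: local weights.* The set $X_0=\mathbb R_+(K-K)$ is a linear subspace. Define
$$m(x,t)=\inf\{\langle DT_t(x)h,h\rangle:h\in X_0,\ \|h\|=1\}.$$
This function is concave and $2L$-Lipschitz in $t$.

Apply (2) to $x+\theta(v-x)$ and $x+\theta(w-x)$, where $v,w\in K$, and let $\theta\downarrow0$. We obtain
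$$\max_{i=0,1}\langle DT_i(x)h,h\rangle\ge\sigma\|h\|^2,\qquad h\in X_0.$$
By Lemma 7, the joint range of the forms $\langle DT_i(x)h,h\rangle-\sigma\|h\|^2$ can be separated from the open negative quadrant. So there is $s(x)\in[0,1]$ with $m(x,s(x))\ge\sigma$. In particular,
$$I(x)=\{t\in[0,1]:m(x,t)\ge\sigma/2\}$$
is a nonempty closed interval.

*Step 2: distant pairs.* Take $Z$ from Lemma 9 with $\Phi(t,x)=x$ and $\beta=0$. For $p=(t,\gamma)$ and $q=(t',\gamma')$, define $\ell=\ell(p,q)\ge0$ by
$$\ell^2=n+n'-2\langle x,x'\rangle=\|x-x'\|^2+(n-\|x\|^2)+(n'-\|x'\|^2).$$
All three terms on the right are nonnegative. The function $\ell$ is separately continuous, and (2) gives $\max(b_0,b_1)\ge\sigma\ell^2$.

From now on, let $p,q\in Z$ and
$$|t-t'|\le\delta:=\min\Big\{\frac{\sigma}{4L},\frac{\sigma R^2}{8M}\Big\}.$$
By (4), $b_t\le\sigma R^2/8$. Consequently,
$$\ell>R/2\quad\Longrightarrow\quad b_t<\max(b_0,b_1). \tag{10}$$

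*Step 3: close pairs.* Suppose $\ell<R$, and put $U=\{u\in K:\|u-x\|\le R\}$. The function $\hat u\mapsto\|u-x\|^2$ extends continuously to $\Gamma$, and its values at $\gamma,\gamma'$ are at most $\ell^2$. Thus both points lie in the closure of $\{\hat u:u\in U\}$.

We claim that $t\notin I(x)$. Otherwise, by (9), $T_t$ is strongly monotone on $U$ with modulus $\sigma/4$. A continuous monotone scalar inequality on a bounded closed convex subset of a Hilbert space is solvable [3]. Let $y$ solve the one for $T_t$ on $U$. Then
$$\tfrac\sigma4\|u-y\|^2\le\langle T_tu,u-y\rangle,\qquad u\in U.$$
Passing to $\gamma$ and using (4), we get
$$\tfrac\sigma4\|x-y\|^2\le r_t-\langle\xi_t,y\rangle\le0.$$
So $x=y$. By convexity, $x$ satisfies (7) on all of $K$ with $\varepsilon=0$. This contradiction proves the claim.

Put $\kappa(p)=1$ if $I(x)$ lies to the right of $t$, and $\kappa(p)=-1$ if it lies to the left. Define $\kappa(q)$ in the same way.

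Let $s=s(x)$. Since $m(x,s)\ge\sigma$ and $m(x,t)<\sigma/2$, we have $|s-t|>\delta$. By (9), $s\in I(x')$. Therefore
$$\kappa(p)=\operatorname{sign}(s-t)=\operatorname{sign}(s-t')=\kappa(q). \tag{11}$$
Also, $T_s$ is strongly monotone on $U$ with modulus $3\sigma/4$. If $R/2<\ell<R$, it follows that $b_s\ge3\sigma\ell^2/4>b_t$. Since $b_s-b_t=(s-t)(b_1-b_0)$,
$$\operatorname{sign}(b_1-b_0)=\kappa(p)\qquad\text{if }R/2<\ell<R. \tag{12}$$

*Step 4: the coloring.* Define $c(p,q)=\operatorname{sign}(b_1-b_0)$ when $\ell>R/2$, and $c(p,q)=\kappa(p)$ when $\ell<R$. By (10)–(12), $c$ is well defined and symmetric. For fixed $p$, it is continuous on each of these two relatively open sets of $q$.

Both formulas give $1$ when $t=t'=0$ and $-1$ when $t=t'=1$. This contradicts Lemma 8. $\square$

The next example shows that $\varepsilon=0$ is not allowed in Theorem 11, and that $\sigma=0$ is not allowed in Theorem 12.

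**Example 13.** *For two criteria and $K=B\times B$, there is a regular mapping that is monotone in the weak order on $K$ and has no solution.*

Parametrize the weights by $\lambda\in[-1,1]$. Define
$$f(\tau)=\kappa\,e^{-1/(1-\tau)}\,d\Big(\frac1{1-\tau}\Big)\quad(0\le\tau<1),\qquad f(\tau)=0\quad(\tau\ge1),$$
with $\kappa>0$ so small that $\|f'\|^2\le\|f\|\le1$. Put
$$A_\lambda x=(\|x\|^2-\lambda)x-f(\|x\|^2).$$
Completing a square gives
$$\langle DA_\lambda(x)h,h\rangle\ge\Big(\|x\|^2-\lambda-\tfrac12\|f'(\|x\|^2)\|^2\Big)\|h\|^2. \tag{13}$$
In particular, $A_{-1}$ is strongly monotone with modulus $1/2$.

On the unit sphere, $A_\lambda x=(1-\lambda)x$. Hence every solution of the scalar inequality for $A_\lambda$ on $B$ is a zero of $A_\lambda$. Let $\Sigma$ be the closed set of all these zeros, for $\lambda\in[-1,1]$. Then $0\notin\Sigma$, and the weight belonging to $x\in\Sigma$ is
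$$\omega(x)=\|x\|^2-\frac{\langle f(\|x\|^2),x\rangle}{\|x\|^2}.$$

Let $\Sigma^+$ be the part of $\Sigma$ where $\langle f(\|x\|^2),x\rangle>0$, and let $\Sigma^-=\Sigma\setminus\Sigma^+$. Both parts are closed. Indeed, a point of $\Sigma$ with $\|x\|<1$ is a nonzero multiple of $f(\|x\|^2)$, and such points tend weakly to zero as $\|x\|\to1$.

At $a\in\Sigma^+$ we have $\|a\|^2-\omega(a)=\|f(\|a\|^2)\|/\|a\|$. By (13), $A_{\lambda_a}$ is strongly monotone near $a$ for some $\lambda_a\in(\omega(a),1]$. At $a\in\Sigma^-$ we have $\omega(a)>0$, and we take $\lambda_a=-1$.

For $a\in\Sigma^\pm$, choose $r_a\in(0,1)$ with $4r_a\le\operatorname{dist}(a,\Sigma^\mp\cup\{0\})$. Make it so small that, on the open ball $B(a,2r_a)$, the mapping $A_{\lambda_a}$ is strongly monotone with modulus $r_a$ and
$$\pm(\lambda_a-\omega)\ge r_a.$$
Countably many of the balls $B(a,r_a)$ cover $\Sigma$. Denote them by $B(a_j,r_j)$, $j\ge1$.

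Let $\phi_j\ge0$ be regular and positive exactly on $B(a_j,r_j)$. Let $L$ be a Lipschitz constant of $y\mapsto y-\rho(y)$, with $\rho$ from Lemma 10. Put $\bar r_j=\min_{i\le j}r_i$, and put $C_j=\pm(L+1)/\bar r_j$ when $a_j\in\Sigma^\pm$. Define
$$Q_{j,\lambda}(x,y)=\phi_j(x)^2\big[y-\rho(y)+C_j(\lambda-\omega(x))y\big],$$
$$T_\lambda(x,y)=\Big(A_\lambda x,\ \sum_j\varepsilon_jQ_{j,\lambda}(x,y)\Big),$$
where the numbers $\varepsilon_j>0$ are chosen below. This family is affine in $\lambda$.

A solution would have $x\in\Sigma$ and $\lambda=\omega(x)$. The second component of $T_\lambda(x,y)$ would then be a positive multiple of $y-\rho(y)$. Testing (7) with $(x,\rho(y))$ would give $y=\rho(y)$. So there is no solution.

It remains to arrange (2). For two points of $K$, put $h=x-x'$, $w=y-y'$ and
$$\Delta_j=\langle Q_{j,\lambda}(x,y)-Q_{j,\lambda}(x',y'),w\rangle.$$
There are constants $M_j\ge1$ such that $|\Delta_j|\le M_j$ and
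$$\|Q_{j,\lambda}(x,y')-Q_{j,\lambda}(x',y')\|\le M_j\max\{\phi_j(x),\phi_j(x')\}\|h\|.$$
Choose $\varepsilon_j$ so that $\varepsilon_jM_j^2\le2^{-j-1}\bar r_j^{\,2}$, and so that the series and its first two derivatives converge uniformly on bounded sets.

If all $\phi_j$ vanish at $x$ and $x'$, the weight $\lambda=-1$ gives (2). Otherwise, let $i$ be the first index for which $\phi_i(x)+\phi_i(x')>0$. If $\|h\|\ge r_i$, then $\sum_j\varepsilon_j\Delta_j\ge-\|h\|^2/2$, and $\lambda=-1$ again works.

If $\|h\|<r_i$, then $x,x'\in B(a_i,2r_i)$. Take $\lambda=\lambda_{a_i}$. Only indices $j\ge i$ with $C_jC_i>0$ contribute, and for them $C_j(\lambda-\omega)\ge L+1$ at both points. With $\phi=\max\{\phi_j(x),\phi_j(x')\}$, we obtain
$$\Delta_j\ge\phi^2\|w\|^2-M_j\phi\|h\|\|w\|\ge-M_j^2\|h\|^2.$$
Thus $\sum_j\varepsilon_j\Delta_j\ge-r_i\|h\|^2$, which is compensated by the strong monotonicity of $A_\lambda$. This proves (2) with $\sigma=0$. $\square$

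With a third criterion, the weights can travel around a circle indefinitely. This destroys approximate solvability as well.

**Theorem 14.** *Let $\dim Y\ge3$, and let $P\subset Y$ be any closed convex pointed cone with nonempty interior. There exist a separable Hilbert space $X$, a nonempty bounded closed convex set $K\subset X$, a regular mapping $T:X\to L(X,Y)$ and $\varepsilon>0$ such that $T$ is strongly monotone in the weak order on $K$ and has no $\varepsilon$-solution.*

*Proof.* *Step 1: the weights.* Choose $e',e''$ so that $e,e',e''$ are linearly independent, and put
$$D=\{\lambda(e')+i\lambda(e''):\lambda\in\Lambda\}\subset\mathbb C.$$
Since $P$ is closed and pointed, $\Lambda$ separates the points of $Y$. Hence the compact convex set $D$ is not contained in a line. After translating $e',e''$ by multiples of $e$ and rescaling them, we may assume that $D\supset\{|\zeta|\le5\}$.

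Take $X=\mathbb C\times E$ and $K=D\times2B$. It suffices to construct a family $T_\zeta:X\to X$ that is real-affine in $\zeta\in D$. Indeed, the family $A+(\operatorname{Re}\zeta)A'+(\operatorname{Im}\zeta)A''$ consists of the scalarizations of $A\otimes e+A'\otimes e'+A''\otimes e''$.

*Step 2: moving a zero to infinity.* Put $s_*=3e^{-i}$ and $\nu(s)=s_*-s$. In the $(t,a)$-plane, let
$$\Omega_0=[-2,0]\times[1,4],\qquad\Omega=\Omega_0\cup\big([0,\infty)\times[1,2]\big).$$
There is a smooth complex function $\mu$ such that $\mu(t,a)-\nu(ae^{it})$ vanishes outside $\Omega$ and is bounded with all its derivatives, while
$$\inf_\Omega|\mu|>0. \tag{14}$$

To construct it, take a smooth real function $\vartheta$ equal to $0$ for $a\le1.2$ and to $1$ for $a\ge1.8$. For $t>-0.1$, set
$$\mu(t,a)=\nu(ae^{it})e^{2\pi ik\vartheta(a)}.$$
Outside $\Omega$, and near the other three sides of $\Omega_0$, set $\mu=\nu(ae^{it})$. Choose the integer $k$ so that the winding number of $\mu$ around $\partial\Omega_0$ is zero. Then $\mu$ extends smoothly over $\Omega_0$ without zeros. On the rest of $\Omega$, we have $|\mu|\ge1$.

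*Step 3: two auxiliary mappings.* Let $\chi:E\to[0,1]$ be regular, equal to $1$ on $B$ and to $0$ outside $2B$. For a small $r>0$, define
$$\begin{aligned}
S(s,u)&=u-\psi(|s|)\sum_t\chi\big(8(u-d(t))\big)\,d(t),\\
H(s,u)&=S(s,u)-r\rho\big(S(s,u)/r\big),\\
G(s,u)&=\nu(s)u+\sum_t\big(\mu(t,|s|)-\nu(s)\big)\,\chi\Big(\frac{u-d(t)}{5r}\Big)(u-d(t)).
\end{aligned}$$
Here $\psi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[1,2]$, and is supported in $[1/2,5/2]$. The sums run over the real $t$ with $s=|s|e^{it}$, and are omitted at $s=0$. The mapping $G$ takes values in $E\oplus iE$.

By (5), each sum has locally at most one nonzero term. All three mappings are therefore regular. By Lemma 10,
$$\|H(s,u)\|\ge c_0r,\qquad u-H(s,u)\in2B. \tag{15}$$

Fix $s$, and call $t$ *active* if $s=|s|e^{it}$ and $(t,|s|)\in\Omega$. For an active $t$,
$$S(s,u)=u-d(t)\qquad\text{whenever }\|u-d(t)\|\le1/8. \tag{16}$$
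If $|\nu(s)|<1/2$, there is an active $t$ with $d(t)=0$, and the identity in (16) holds for every $u$.

For $u,u'\in E$, put $h=u-u'$ and
$$p=\langle H(s,u)-H(s,u'),h\rangle,\qquad g=\langle G(s,u)-G(s,u'),h\rangle\in\mathbb C.$$
We claim that, if $r$ is small, there is $c_1>0$, independent of $s,u,u'$, such that
$$p\ge\tfrac12\|h\|^2\qquad\text{or}\qquad|g|\ge c_1\|h\|^2. \tag{17}$$

Suppose first that, for some active $t$, the identity in (16) holds at both $u$ and $u'$. If $\|h\|\ge4r$, or if the term containing $\rho$ vanishes at both points, then $p\ge\|h\|^2/2$. Otherwise both points lie within $5r$ of $d(t)$. Then $g=\mu(t,|s|)\|h\|^2$, and (14) applies.

In the remaining case, $|\nu(s)|\ge1/2$. If the sum in $G$ vanishes at both points, then $g=\nu(s)\|h\|^2$. If it does not, one point lies within $10r$ of $d(t)$ for an active $t$, and (16) forces $\|h\|\ge1/8-10r$. The sum has norm at most $C_1r$, with $C_1$ independent of $r$. Hence, for small $r$,
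$$|g|\ge\tfrac12\|h\|^2-2C_1r\|h\|\ge\tfrac14\|h\|^2.$$
This proves (17).

Fix such an $r$. Since $H$ is Lipschitz on $K$, there is $C>0$ such that
$$p+C|g|\ge\tfrac12\|h\|^2\qquad\text{for }(s,u),(s,u')\in K. \tag{18}$$

*Step 4: the vector mapping.* Define
$$F_\zeta(s,u)=H(s,u)+C\operatorname{Re}\big[\overline{(\zeta-s)}\,G(s,u)\big].$$
Let $L$ be a Lipschitz constant for all $F_\zeta$ on $K$, with $\zeta\in D$. Put $N=L^2+1/4$ and
$$T_\zeta(s,u)=\big(N(s-\zeta),\ F_\zeta(s,u)\big).$$

Given $(s,u),(s',u')\in K$, we can choose $\zeta\in D$ with $\operatorname{Re}[\overline{(\zeta-s)}g]\ge|g|$. If $|s|\le4$, take $\zeta=s+g/|g|$, or $\zeta=s$ when $g=0$. If $|s|>4$, then $g=\nu(s)\|h\|^2$ and $|\nu(s)|>1$, so $\zeta=s_*$ works. By (18),
$$\begin{aligned}
\langle T_\zeta(s,u)-T_\zeta(s',u'),(s-s',h)\rangle
&\ge N|s-s'|^2+\tfrac12\|h\|^2-L|s-s'|\|h\|\\
&\ge\tfrac14\big(|s-s'|^2+\|h\|^2\big).
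\end{aligned}$$
Thus (2) holds with $\sigma=1/4$.

Finally, suppose that $(s,u)$ satisfies (7) with weight $\zeta$. Testing with $(\zeta,u)$ gives $N|s-\zeta|^2\le\varepsilon$. By (15), we may also test with $(s,u-H(s,u))$. This gives
$$c_0^2r^2\le\|H(s,u)\|^2\le\varepsilon+C_2\sqrt\varepsilon,$$
with $C_2$ independent of $\varepsilon$. For small $\varepsilon$, this is impossible. $\square$

We close with two consequences. The first replaces boundedness of $K$ by a coercivity condition.

**Corollary 15.** *Let $\dim Y\le2$, and let $K\ni0$ be a closed convex subset of a Hilbert space. Suppose that, for some $R>0$, the mapping $T:K\to L(X,Y)$ satisfies the hypotheses of Theorem 12 on $K_R=\{x\in K:\|x\|\le R\}$. Suppose also that $\langle Tx,x\rangle\in\operatorname{int}P$ whenever $x\in K$ and $\|x\|=R$. Then there is a solution on $K$.*

*Proof.* Let $x$ be a solution on $K_R$. Taking $v=0$ in (7) shows that $\|x\|<R$. By convexity, (7) then holds for all $v\in K$. $\square$

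**Corollary 16.** *Let $K$ be a nonempty bounded closed convex subset of a Hilbert space. If $f_0,f_1:K\to K$ are uniformly continuous and*
$$\min_i\|f_ix-f_iy\|\le\|x-y\|,\qquad\forall x,y\in K,$$
*then $\inf_{x\in K}\operatorname{dist}(x,\operatorname{conv}\{f_0x,f_1x\})=0$. The corresponding statement for three mappings is false, even for Lipschitz mappings with a factor less than one on the right.*

*Proof.* Apply Theorem 11 to $T_i=I-f_i$, and test (7) with $v=(1-t)f_0x+tf_1x$. This gives $\|x-v\|^2\le\varepsilon$.

For three mappings, take the components $T_i$ from Theorem 14 with $P=\mathbb R^3_+$ and $e=(1,1,1)$. Put $f_ix=\Pi_K(x-\theta T_ix)$, where $\Pi_K$ is the metric projection. If $L$ is a common Lipschitz constant of the $T_i$ on $K$, then
$$\min_i\|f_ix-f_iy\|^2\le(1-\theta/2+\theta^2L^2)\|x-y\|^2,$$
and the factor is less than one for small $\theta>0$.

The projection inequality gives, uniformly for $x,v\in K$,
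$$\theta\langle T_ix,x-v\rangle\le\langle x-f_ix,x-v\rangle+O(\theta^2).$$
Thus a point within $\theta^2$ of the convex hull of its three images would be an $O(\theta)$-solution. For small $\theta$, there is no such point. $\square$

**Remark 17.** By Theorem 14, each of Theorems 11 and 12 holds for an ordered space $(Y,P)$ if and only if $\dim Y\le2$. Example 13 shows that, already for two criteria, the sign condition $\alpha(x,y)\notin-\operatorname{int}P$ cannot replace the hypotheses on the relaxation term in [10] when exact solutions are sought. Our positive results concern a fixed cone and mappings without an additional compact variable. We have not determined whether continuity can replace hypothesis (ii) of Theorem 12.
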